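# Decoupled Parallel Backpropagation Does Not Come to Rest

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled parallel backpropagation with delayed gradients (DDG) applies the pieces of one gradient to different modules at different times. Its guarantees say that the gradient becomes small. We ask whether the weights then settle at a minimizer. Under small isotropic label noise, backpropagation drifts along the minimizers by the gradient flow of a sharpness penalty. We show that unequal delays destroy this structure, through the commutators of the modules' tangent kernels. For two-layer linear networks with generic data of full column rank, we prove that the drift has no rest point wherever both DDG and backpropagation are stable. For deep linear networks, any number of modules and small stepsizes, we prove convergence to a rigid rotation of the hidden features. In the square case the rotation vanishes if and only if the Gram matrices of the inputs and targets commute. As a consequence, weight averaging fails. For nonlinear models, one step of delay can generate any bounded smooth vector field on a set of minimizers where backpropagation has no drift.

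## 1 Introduction

Huo et al. (2018) remove backward locking by cutting a network into $K$ modules and updating module $k$ with a gradient that is $K-k$ iterations old. They bound the average gradient norm of this method, DDG. Such a bound does not distinguish among the many minimizers of an overparameterized network. This leaves a natural question: which minimizer does DDG select?

The corresponding question for backpropagation is well understood. Label noise moves the weights slowly along the minimizers, following the gradient flow of a sharpness penalty (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Sharpness reduction has also been established with momentum and with local updates (Cowsik et al., 2022; Gu et al., 2023). Other noise covariances can create circulation (Chaudhari & Soatto, 2018), and Damian et al. and Li et al. construct cycles by designing the noise. In linear networks, Ziyin et al. (2024) describe the equilibria created by noise, and Pashakhanloo & Koulakov (2023) find a *diffusive* rotation of hidden features.

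Work on delays provides convergence rates (Stich & Karimireddy, 2020; Ilin & Richtárik, 2026), including rates for stage-dependent delays (Jung et al., 2026). It also determines which minimizers are linearly stable under a common delay (Giladi et al., 2020; Yang et al., 2019). To our knowledge, the motion among stable minimizers under module-dependent delays has not been studied.

We find that on generic linear networks DDG selects no minimizer, even when the noise is isotropic. Our contributions are the following.

- In Section 3 we derive the drift of DDG along the minimizers at every stable stepsize.
- In Section 4.1 we use an exact commutator identity to exclude rest points for two-layer linear networks, without assuming a small stepsize.
- In Section 4.2 we show that deep linear networks converge to a rigid rotation, and that averaging the weights then loses at least two ranks.
- In Section 4.3 we show that the drift for nonlinear models can be arbitrary, even when all Hessian eigenvalues stay constant.

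All proofs are in the appendix.

## 2 Background

Let the smooth map $F:\mathbb R^d\to\mathbb R^N$ collect the outputs of the network on the training set, and let $f(w)=\frac12\|F(w)-y\|^2$. Write $J$ for the Jacobian of $F$ and $E_k$ for the projection onto the weights of module $k$. The tangent kernels of the modules and of the network are
$$\Theta_k=JE_kJ^\top,\qquad \Theta=\sum_k\Theta_k .$$
The regular minimizers form the manifold $\mathcal M=\{p:F(p)=y,\ \Theta(p)\succ0\}$, with tangent space $\ker J(p)$. On $\mathcal M$, the nonzero eigenvalues of $\nabla^2f$ are those of $\Theta$. We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius product, $[A,B]=AB-BA$, and $\|\cdot\|_{\rm op}$ for the operator norm.

Fix integer delays $\tau=\tau_1\ge\dots\ge\tau_K\ge0$ and a stepsize $\gamma>0$. We study
$$w^{t+1}=w^t-\gamma\sum_kE_k\,g^{t-\tau_k},\qquad g^t=J(w^t)^\top\big(F(w^t)-y+\sigma\xi^t\big),\tag{1}$$
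with $g^t=0$ for $t<0$. DDG is the case $\tau_k=K-k$, and backpropagation is the case $\tau=0$.

**Assumption 1 (Isotropic label noise).** Given the past, $\xi^t$ has mean zero. There is a constant $C_0$, independent of $\sigma$, such that whenever $\|F(w^t)-y\|\le1$, the conditional law of $\xi^t$ satisfies
$$\mathbb E\,e^{\|\xi^t\|^2/C_0}\le2,\qquad \|\mathrm{Cov}(\xi^t)-I\|\le C_0\|F(w^t)-y\|.$$

This covers full-batch training with Gaussian label noise. It also covers unbiased minibatch gradients, with $n_b$ samples drawn with replacement from $n$ inputs and with independent bounded label noise of identity covariance. In that case $\sigma^2=n/n_b$, so small $\sigma$ means large batches.

## 3 Slow Dynamics of Decoupled Parallel Backpropagation

### 3.1 The Drift Along the Minimizers

Call $p\in\mathcal M$ *stable* if
$$P(z)=(z-1)I+\gamma\sum_kz^{-\tau_k}\Theta_k(p)$$
is invertible for $|z|\ge1$. The stable points form an open subset $\mathcal M_\gamma$ of $\mathcal M$. At a stable point, let $u^t$ be the stationary solution of
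$$\Delta u^t:=u^{t+1}-u^t=-\gamma\sum_k\Theta_ku^{t-\tau_k}+\zeta^t,\tag{2}$$
where the $\zeta^t$ are independent standard Gaussian vectors. Put
$$R_j=\mathbb E[u^{t+j}(u^t)^\top],\qquad D_j=R_j-R_{j+1}=-\mathbb E[\Delta u^t(u^{t-j})^\top].$$
The *drift* is the smooth tangent field $b$ on $\mathcal M_\gamma$ defined by
$$\langle b(p),a\rangle=-\gamma^2\sum_k\big\langle D_{\tau_k},\,(\partial_aJ)E_kJ^\top\big\rangle,\qquad a\in\ker J(p).\tag{3}$$
Let $\varphi_s$ be its flow. A compact set $\mathcal K\subset\mathcal M_\gamma$ is *trapping* if $\varphi_s$ maps it into its interior for all $s>0$.

**Theorem 1.** *Let Assumption 1 hold, and suppose $\varphi_s(w^0)\in\mathcal M_\gamma$ for $0\le s\le T$. There are $c,C>0$ such that, for all small $\sigma$, with probability at least $1-e^{-c/\sqrt\sigma}$,*
$$\|w^t-\varphi_{\sigma^2t}(w^0)\|\le C\sigma^{1/4}\qquad(0\le t\le T/\sigma^2).$$
*If $w^0$ lies in a trapping set $\mathcal K$, then with the same probability each of the first $e^{c/\sqrt\sigma}$ windows of $\lfloor T/\sigma^2\rfloor$ iterations follows a trajectory in $\mathcal K$ to this accuracy.*

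Theorem 1 is a delayed counterpart of the limit theorems of Li et al. (2022) and Cowsik et al. (2022). Its proof combines two standard devices: virtual iterates (Stich & Karimireddy, 2020) and a Poisson equation (Benveniste et al., 1990). Our main results concern the structure of $b$.

### 3.2 Relation to Equal Delays

Multiplying (2) by $(u^{t-j})^\top$ and taking expectations gives
$$D_j=\gamma\sum_k\Theta_kR_{j-\tau_k}\qquad(j\ge0).\tag{4}$$
Suppose all delays equal $\tau$. Then (2) splits along the eigenvectors of $\Theta$, so $R_0=v_\tau(\gamma\Theta)$ for a scalar function $v_\tau$. By (4), $D_\tau=\phi_\tau'(\gamma\Theta)$, where $\phi_\tau'(x)=xv_\tau(x)$. This matrix is symmetric, and (3) becomes
$$b=-\tfrac\gamma2\,\mathrm{grad}_{\mathcal M}\operatorname{tr}\phi_\tau(\gamma\Theta).\tag{5}$$
For $\tau=0$ we get $\phi_0(x)=-\log(1-x/2)$, the penalty of Damian et al. (2021). A common delay therefore only changes the penalty. The effects below come from the *differences* between delays.

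## 4 Non-Convergence Analysis

The skew part of $D_0$ measures the mean signed area that the fluctuations $u^t$ sweep per iteration. For two modules it has an exact expression with a definite sign.

**Lemma 1.** *Let $(\tau_1,\tau_2)=(1,0)$ and let $p$ be stable. With $\Psi(\omega)=\big(P(e^{i\omega})^*P(e^{i\omega})\big)^{-1}$,*
$$D_0-D_0^\top=\frac{\gamma^2}{\pi}\int_{-\pi}^{\pi}\sin^2\!\omega\;\Psi\,[\Theta_2,\Theta_1]\,\overline\Psi\,d\omega .$$
*In particular, $\langle[\Theta_2,\Theta_1],D_0-D_0^\top\rangle>0$ unless the two kernels commute.*

For arbitrary delays there is a first-order version.

**Lemma 2.** *A point of $\mathcal M$ is stable if $\gamma\|\Theta\|_{\rm op}\max\{1,\tau\}<1$. The matrices $D_0,\dots,D_\tau$ extend smoothly in $(p,\gamma)$ to $\gamma=0$. Uniformly on compact sets,*
$$D_j=\tfrac12I+O(\gamma),\qquad D_j-D_j^\top=\gamma A+O(\gamma^2),$$
*where $A$ is the solution of*
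$$\Theta A+A\Theta=\Big[\Theta,\sum_k\tau_k\Theta_k\Big].\tag{6}$$

The matrix $A$ is linear in the delays and is unchanged when the same number is added to all of them.

### 4.1 Two Modules and Large Stepsizes

**Theorem 2.** *Let $F=W_2W_1X$, with any hidden width, target $Y$, and delays $(1,0)$ for $(W_1,W_2)$. Suppose $X$ and $Y$ have full column rank and $X^\top X$ does not commute with $Y^\top Y$. Then $b(p)\ne0$ at every stable minimizer with $\gamma\|\Theta_2(p)\|_{\rm op}\le2$.*

The last condition holds wherever backpropagation is stable. By Lemma 2, the theorem also covers every minimizer with $\gamma\|\nabla^2f\|_{\rm op}<1$, the strict local form of the stepsize condition of Huo et al. (2018). With at least two samples, almost every pair of Gram matrices fails to commute. No trajectory of the drift can then converge to any of these minimizers.

### 4.2 Deep Networks and Small Stepsizes

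We next determine what the weights do instead. Let $F=W_L\cdots W_1X$ with $L\ge2$. Here $X\in\mathbb R^{n\times n}$ is invertible, the target $Y\in\mathbb R^{m\times n}$ has rank $m\ge2$, and all hidden layers have width $m$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the singular values of $Y$. We index the delays by layer, $\tau_1\ge\dots\ge\tau_L$. Every DDG split into at least two modules has $\tau_1>\tau_L$.

**Theorem 3.** *Fix $\Lambda>\min_{\mathcal M}\operatorname{tr}\Theta$. For all sufficiently small $\gamma$, the set $\mathcal K=\{p\in\mathcal M:\operatorname{tr}\Theta\le\Lambda\}$ is trapping. Every trajectory in it satisfies*
$$W_l(s)=e^{s\Omega_l}\,W_l^\infty\,e^{-s\Omega_{l-1}}+O(e^{-cs}),\tag{7}$$
*where $c=c(\gamma)>0$, $\Omega_0=0$ and $\Omega_L=0$. The matrices $\Omega_l$ are skew and, up to orthogonal conjugation, do not depend on the starting point.*

1. *If all delays are equal, or if $X^\top X$ commutes with $Y^\top Y$, then every $\Omega_l$ is zero.*
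2. *If $\tau_1>\tau_L$, $m=n$ and these matrices do not commute, then $\max_l\|\Omega_l\|\asymp\gamma^3$. Of any two consecutive layers, at least one has limiting speed of order $\gamma^3$.*
3. *If $\tau_1>\tau_L$, $m<n$ and $\lambda_1>\lambda_m$, the conclusion of part 2 holds for almost every $X$.*

Thus the loss stays at its minimum and the sharpness converges, while the features of layer $l$ rotate with constant angular velocity $\Omega_l$. By Theorem 1, the noisy iterates keep up this motion for at least $e^{c'/\sqrt\sigma}$ iterations with high probability, for some $c'>0$. The rotation does not change the predictions of any single iterate, but it does change those of their average.

**Corollary 1.** *Let Assumption 1 hold, let $w^0\in\mathcal K$, and let $\bar w$ be the average of the first $\lfloor T/\sigma^2\rfloor$ iterates. Take the limit in probability as $\sigma\to0$, and then let $T\to\infty$. In case 1 of Theorem 3, $f(\bar w)\to0$. In cases 2 and 3, the limit of $f(\bar w)$ is at least $\frac12(\lambda_{m-1}^2+\lambda_m^2)$.*

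This lower bound does not shrink with the stepsize. When $m=2$, the limiting averaged network outputs zero.

### 4.3 Nonlinear Models

**Theorem 4.** *Let $\gamma>0$ and let $V$ be a bounded smooth vector field on $\mathbb R^q$. There are a smooth two-module model and a coordinate subspace $\mathbb R^q$ of minimizers, stable for both DDG and backpropagation, on which:*

- *both module kernels are constant;*
- *the drift of backpropagation is zero;*
- *the drift of DDG equals $V$.*

Hence the drift of DDG admits no Lyapunov function in general. It can have limit cycles or be chaotic, and it is not determined by the values of the kernels along the minimizers it visits.

## 5 A Worked Example

Take two layers with delays $(1,0)$, two unit inputs in $\mathbb R^2$ with inner product $\rho\in(-1,1)$, and $Y=\mathrm{diag}(\lambda_1,\lambda_2)$. Appendix E shows that the hidden plane turns at the angular speed
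$$\gamma^3\,\frac{|\rho|(1-\rho^2)}{2-\rho^2}\cdot\frac{\sqrt{\lambda_1\lambda_2}\,(\lambda_1-\lambda_2)}{\lambda_1+\lambda_2}\left(\frac{\lambda_1}{3\lambda_1+\lambda_2}+\frac{\lambda_2}{\lambda_1+3\lambda_2}\right)+O(\gamma^4)\tag{8}$$
per unit of slow time $s=\sigma^2t$. Correlated inputs and unequal targets are enough to keep this eight-parameter network moving.

## 6 Conclusion

Applying one gradient to different modules at different times replaces the gradient flow induced by label noise with a circulating flow. On generic linear networks the weights do not settle, while equalizing the delays restores the gradient structure.

These results concern the square loss, isotropic noise and the small-noise limit started at a minimizer. The rotation in Theorem 3 uses the orthogonal symmetry between adjacent linear layers. We have not measured the effect in practical networks, and we leave open whether Theorem 2 extends to every depth.

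# Supplementary Material

## A Proof of Theorem 1

Let $\mathcal K'\subset\mathcal M_\gamma$ be a compact neighborhood of the trajectory, or of $\mathcal K$. Put $\varepsilon=\sigma^{3/4}$. We stop the process when $\sigma\|\xi^t\|>\varepsilon$ or when the point $p^t$ defined below leaves $\mathcal K'$.

**Coordinates.** Let $v^t=w^0-\gamma\sum_{j<t}g^j$, so that $w^t=\sum_kE_kv^{t-\tau_k}$. The map $\Phi(p,\eta)=p-\gamma J(p)^\top\eta$ gives tubular coordinates near $\mathcal K'$. Write $v^t=\Phi(p^t,\eta^t)$ and
$$r^t=F(w^t)-y+\sigma\xi^t,\qquad e^t=-\gamma\big(J(w^t)-J(p^t)\big)^\top r^t.$$
Then $v^{t+1}=\Phi(p^t,\eta^t+r^t)+e^t$. At $p\in\mathcal M$, the derivative of the first component of $\Phi^{-1}$ is the tangent projection $\Pi(p)$. Therefore
$$\begin{aligned}\eta^{t+1}&=\eta^t+r^t+O(\|e^t\|),\\ p^{t+1}&=p^t+\Pi(p^t)e^t+O\big(\|e^t\|(\|\eta^t+r^t\|+\|e^t\|)\big).\end{aligned}\tag{9}$$

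**A priori bounds.** Let $U^t=(\eta^t,\dots,\eta^{t-\tau})$, let $\mathsf A_p$ be the companion matrix of (2), and let $\iota$ be the inclusion of the first block. By stability, the quadratic form $|U|_p^2=\sum_{j\ge0}\|\mathsf A_p^jU\|^2$ is finite and smooth in $p$. Moreover $|\mathsf A_pU|_p\le\varrho|U|_p$ on $\mathcal K'$ for some $\varrho<1$.

We prove by induction that $|U^t|_{p^t}\le C_1\varepsilon$ and $\|p^t-p^{t-1}\|\le\varepsilon$. Both quantities vanish for $t\le0$. Suppose the bounds hold through time $t$. Then $w^j-p^j$ and $r^j$ are $O(\varepsilon)$ for $0\le j\le t$, so $e^j$ and $p^{j+1}-p^j$ are $O(\varepsilon^2)$. Evaluating all coefficients at $p^t$, we obtain
$$\begin{aligned}w^t-p^t&=-\gamma\sum_kE_kJ^\top\eta^{t-\tau_k}+O(\varepsilon^2),\\ r^t&=-\gamma\sum_k\Theta_k\eta^{t-\tau_k}+\sigma\xi^t+O(\varepsilon^2),\\ U^{t+1}&=\mathsf A_{p^t}U^t+\sigma\iota\xi^t+O(\varepsilon^2).\end{aligned}\tag{10}$$
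Hence $|U^{t+1}|_{p^{t+1}}\le\varrho C_1\varepsilon+C_2\varepsilon+O(\varepsilon^2)$, with $C_2$ independent of $C_1$. The choice $C_1=2C_2/(1-\varrho)$ closes the induction for small $\sigma$.

**Averaging.** For a unit tangent vector $a$, equations (10) and the symmetry of second derivatives give
$$\langle e^t,a\rangle=\gamma^2\sum_k\big\langle r^t,(\partial_aJ)E_kJ^\top\eta^{t-\tau_k}\big\rangle+O(\varepsilon^3).$$
Substituting for $r^t$ and using (9), we get
$$p^{t+1}-p^t=Q_{p^t}(U^t)+\sigma\ell_t\xi^t+O(\varepsilon^3).$$
Here $Q_p$ is a vector-valued quadratic form, and $\ell_t=O(\varepsilon)$ is determined by the past. By (3), the mean of $Q_p$ under the stationary law of (2) is $b(p)$.

Define $\widetilde Q_p(U)=\sum_{j\ge0}Q_p(\mathsf A_p^jU)$, which is smooth in $p$. It satisfies
$$\widetilde Q_p(U)-\widetilde Q_p(\mathsf A_pU)=Q_p(U),\qquad \mathbb E\,\widetilde Q_p(\iota\zeta^0)=b(p).$$
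The corrected point $q^t=p^t+\widetilde Q_{p^t}(U^t)$ therefore obeys
$$q^{t+1}-q^t=\sigma^2\widetilde Q_{p^t}(\iota\xi^t)+\sigma\ell_t'\xi^t+O(\varepsilon^3),$$
where $\ell'_t=O(\varepsilon)$ is also determined by the past.

Before stopping, we may replace $\xi^t$ by $\xi^t\mathbf 1\{\sigma\|\xi^t\|\le\varepsilon\}$. By Assumption 1, this variable has conditional mean $O(\varepsilon^2)$ and conditional second moment $I+O(\varepsilon)$. Thus
$$q^{t+1}-q^t=\sigma^2b(p^t)+m^t+O(\varepsilon^3),$$
where the $m^t$ are martingale differences of size $O(\varepsilon^2)$, set to zero after stopping.

Over $T/\sigma^2$ steps the remainders sum to $O(\sigma^{1/4})$. By Azuma's inequality, the partial sums of the $m^t$ stay below $\sigma^{1/4}$ in norm, except with probability $e^{-c/\sqrt\sigma}$. Assumption 1 and a union bound give the same estimate for the probability that some $\|\xi^t\|$ exceeds $\sigma^{-1/4}$. Outside these events, Gronwall's inequality gives $\|p^t-\varphi_{\sigma^2t}(w^0)\|=O(\sigma^{1/4})$. In particular $p^t$ does not leave $\mathcal K'$. Since $w^t-p^t=O(\varepsilon)$, the first claim follows.

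If $\mathcal K$ is trapping, a window that starts with $p^t\in\mathcal K$ ends within $O(\sigma^{1/4})$ of the compact set $\varphi_T(\mathcal K)\subset\operatorname{int}\mathcal K$. It therefore ends in $\mathcal K$, and the argument repeats. A union bound over the windows, with a smaller $c$, proves the second claim. ∎

## B Proof of Lemma 1

Write $P=P(e^{i\omega})$. Since $P^\top=P$, we have $\Psi=(\overline PP)^{-1}$ and $\Psi(-\omega)=\overline\Psi=(P\overline P)^{-1}$. The transfer function from $\zeta$ to $u$ is $P^{-1}$, so $R_j=\frac1{2\pi}\int e^{ij\omega}\Psi\,d\omega$. It follows that
$$D_0-D_0^\top=R_{-1}-R_1=-\frac i{2\pi}\int_{-\pi}^\pi\sin\omega\,(\Psi-\overline\Psi)\,d\omega .$$
The claimed identity follows from
$$\Psi-\overline\Psi=\Psi\,[P,\overline P]\,\overline\Psi,\qquad[P,\overline P]=2i\gamma^2\sin\omega\,[\Theta_2,\Theta_1].$$
Both $\Psi$ and $\overline\Psi$ are Hermitian positive definite. For every real matrix $M\ne0$,
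$$\operatorname{tr}(M^\top\Psi M\overline\Psi)=\|\Psi^{1/2}M\overline\Psi^{1/2}\|_F^2>0.$$
Taking $M=[\Theta_2,\Theta_1]$ proves the inequality. ∎

## C Proof of Lemma 2

Suppose $P(z)e=0$ with $|z|\ge1$ and $\|e\|=1$. Put $a_k=\gamma e^*\Theta_ke\ge0$ and $a=\sum_ka_k\in(0,1)$. Then $z-1=-\sum_ka_kz^{-\tau_k}$, so $|z-1|\le a$ and $|1-z^{-\tau_k}|\le\tau a$. Hence $|z|\le1-a+\tau a^2<1$, a contradiction. This proves stability.

Computing the covariance of $\Delta u^t$ in two ways gives
$$D_0+D_0^\top=I+\gamma^2\sum_{k,l}\Theta_kR_{\tau_l-\tau_k}\Theta_l.\tag{11}$$
Let $\Sigma=\gamma R_0$. For $j\ge0$ we have $\gamma R_j=\Sigma-\gamma\sum_{0\le i<j}D_i$ and $R_{-j}=R_j^\top$. Thus (11) and equations (4) for $0\le j\le\tau$ form a square linear system in the symmetric matrix $\Sigma$ and the matrices $D_0,\dots,D_\tau$. Its coefficients are polynomial in $\gamma$ and the kernels.

At $\gamma=0$ the system reads $D_j=\Theta\Sigma$ and $\Theta\Sigma+\Sigma\Theta=I$. Its unique solution is $\Sigma=\frac12\Theta^{-1}$, $D_j=\frac12I$. The solution is therefore smooth near $\gamma=0$. Substituting these leading terms back gives
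$$D_j=\Theta\Sigma-\frac\gamma2\sum_k|j-\tau_k|\Theta_k+O(\gamma^2),$$
$$\Theta\Sigma+\Sigma\Theta=I+\frac\gamma2\Theta+\gamma\sum_k\tau_k\Theta_k+O(\gamma^2).$$
The first equation shows that $D_j-D_j^\top=[\Theta,\Sigma]+O(\gamma^2)$. Taking the commutator of $\Theta$ with the second and comparing with (6) gives $[\Theta,\Sigma]=\gamma A+O(\gamma^2)$. ∎

## D Proof of Theorem 2

Suppose $b(p)=0$. Put $S=X^\top X$, $Z=W_1X$, $G=Z^\top Z$ and $H=W_2W_2^\top$. Since $W_2Z=Y$, the matrix $Z$ has full column rank. The kernels act on matrices by $\Theta_1u=HuS$ and $\Theta_2u=uG$.

Choose an orthonormal output basis with $H=\mathrm{diag}(\beta_i)$. The transposed rows of $u^t$ are then independent centered solutions of (2), with kernels $(\beta_iS,G)$. Write $D_j(\beta_i)$ for their matrices $D_j$, and set
$$\bar D=\sum_iD_0(\beta_i)^\top,\qquad\delta(\beta)=\langle S,D_1(\beta)\rangle,\qquad\psi(\beta)=\beta\,\delta(\beta).$$
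For every square matrix $\Gamma$, the direction $a=(\Gamma W_1,-W_2\Gamma)$ is tangent to $\mathcal M$. Formula (3) gives
$$\begin{aligned}\langle b,a\rangle&=\gamma^2\,\mathbb E\big\langle\Delta u^t,\ u^tZ^\top\Gamma Z-W_2\Gamma W_2^\top u^{t-1}S\big\rangle\\&=\gamma^2\big\langle\Gamma,\ W_2^\top\delta(H)W_2-Z\bar DZ^\top\big\rangle .\end{aligned}$$
Consequently
$$Z\bar DZ^\top=\psi(W_2^\top W_2).\tag{12}$$

**The skew part of (12).** The right side is symmetric and $Z$ has full column rank, so $\bar D$ is symmetric. Hence
$$\sum_i\big\langle[G,S],\,D_0(\beta_i)-D_0(\beta_i)^\top\big\rangle=0.$$
By Lemma 1, each term is nonnegative, and it is positive if $\beta_i>0$ and $[G,S]\ne0$. Some $\beta_i$ is positive, so $[G,S]=0$.

**The symmetric part of (12).** Let $e_j$ be a joint orthonormal eigenbasis, with $Ge_j=g_je_j$ and $Se_j=s_je_j$. In this basis the entries of $u^t$ are independent scalar processes. For one entry put $\mu=\gamma g_j\le2$ and $\nu=\gamma\beta_is_j$. Its characteristic polynomial is $z^2-(1-\mu)z+\nu$, so stability gives $\nu<1$.

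Equations (4) and (11) read
$$D_0=\mu R_0+\nu R_1,\qquad D_1=\mu R_1+\nu R_0,\qquad2D_0=1+\mu D_0+\nu D_1.$$
Together with $D_0=R_0-R_1$, they yield
$$D_0=\frac1{(1-\nu)(2+\nu-\mu)}>0,\qquad D_1=\frac1{3-\mu}\left(\frac{2-\mu}{1-\nu}-\frac1{2+\nu-\mu}\right).$$
Since $\mu\le2$, the expression for $D_1$ is strictly increasing in $\nu\in(0,1)$. Thus $\delta$ is strictly increasing on the positive eigenvalues of $H$. It follows that $\psi$ takes each positive value at most once on the spectrum of $W_2^\top W_2$.

We also have $\bar De_j=c_je_j$ with $c_j>0$. By (12), $Ze_j$ is an eigenvector of $\psi(W_2^\top W_2)$ with eigenvalue $c_jg_j>0$. It is therefore an eigenvector of $W_2^\top W_2$, say with eigenvalue $\beta$. Then
$$Y^\top Ye_j=Z^\top W_2^\top W_2Ze_j=\beta g_je_j.$$
So $Y^\top Y$ and $S$ have a common eigenbasis, contrary to the hypothesis. ∎

## E Proofs of Theorem 3 and Corollary 1

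**The quotient.** Put $B_l=W_L\cdots W_{l+1}$ and $Z_l=W_l\cdots W_1X$, with $B_L=I$ and $Z_0=X$. Let $H_l=B_lB_l^\top$, $G_l=Z_l^\top Z_l$ and $S=G_0$.

The minimizers are parametrized by arbitrary invertible $B_1,\dots,B_{L-1}$, and $Z_l=B_l^{-1}Y$ for $l\ge1$. The kernel of layer $l$ is $\Theta_lu=H_luG_{l-1}$. In particular $\Theta_1\succ0$, so all minimizers are regular, and
$$\operatorname{tr}\Theta=\sum_{l=1}^L\operatorname{tr}H_l\,\operatorname{tr}G_{l-1},\qquad\operatorname{tr}G_l=\operatorname{tr}(YY^\top H_l^{-1})\quad(l\ge1).\tag{13}$$
Orthogonal changes of hidden bases, $W_l\mapsto O_lW_lO_{l-1}^\top$ with $O_0=I$ and $O_L=I$, preserve $F$, the metric and the modules. Hence $b$ descends to the Riemannian quotient, whose points are the positive definite tuples $H=(H_1,\dots,H_{L-1})$.

**The flattest point.** The sublevel sets of (13) are compact. Indeed, its first term bounds $H_1$. A bound on $H_l$ bounds $\operatorname{tr}G_l$ from below and so bounds $H_{l+1}$. Starting from the last term bounds the inverses in the same way.

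Any two tuples are joined by a curve $H_l^{1/2}e^{sM_l}H_l^{1/2}$ with symmetric $M_l$. Along it, (13) is a sum of exponentials in $s$ with positive coefficients. The exponents are all differences between an eigenvalue of $M_l$ and one of $M_{l-1}$, where $M_0=0$ and $M_L=0$. The second derivative is thus positive unless every $M_l$ vanishes. So (13) has exactly one critical point $H^*$, a nondegenerate minimum.

Differentiating in $H_l$ gives $(\operatorname{tr}G_{l-1})H_l^2=(\operatorname{tr}H_{l+1})YY^\top$. With $|Y|=(Y^\top Y)^{1/2}$, we conclude that
$$H_l^*=\alpha_l(YY^\top)^{1/2},\qquad G_l^*=\alpha_l^{-1}|Y|\qquad(1\le l<L).\tag{14}$$
The numbers $\alpha_l>0$ are analytic in $S$ by the implicit function theorem. Closely related balanced factorizations appear in Gatmiry et al. (2023) and Ziyin et al. (2024).

**Convergence to a rotation.** For small $\gamma$, Lemma 2 shows that $\mathcal K\subset\mathcal M_\gamma$ and that
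$$\gamma^{-2}b=-\tfrac14\,\mathrm{grad}\operatorname{tr}\Theta+O(\gamma)\quad\text{in }C^1(\mathcal K).$$
In the quotient, the hyperbolic sink $H^*$ persists as a sink $H^\gamma=H^*+O(\gamma)$, whose basin contains a fixed neighborhood of $H^*$. Outside that neighborhood, $\operatorname{tr}\Theta$ decreases at a rate bounded away from zero. So $\mathcal K$ is trapping, and $H(s)\to H^\gamma$ exponentially from every point of $\mathcal K$.

By equivariance, $\dot B_l=\Xi_l(H)B_l$ for smooth functions $\Xi_l$. Write $\Xi_l=\Xi_l(H^\gamma)$. Since $H^\gamma$ is an equilibrium,
$$\Xi_lH_l^\gamma+H_l^\gamma\Xi_l^\top=0.\tag{15}$$
Thus $e^{s\Xi_l}$ is bounded for $s\in\mathbb R$, and the derivative of $e^{-s\Xi_l}B_l(s)$ decays exponentially. This matrix converges to some $B_l^\infty$ with $B_l^\infty(B_l^\infty)^\top=H_l^\gamma$.

By (15), $\Omega_l=-(B_l^\infty)^{-1}\Xi_lB_l^\infty$ is skew, and $H^\gamma$ determines it up to orthogonal conjugation. We have $B_l(s)=B_l^\infty e^{-s\Omega_l}+O(e^{-cs})$, which gives (7). At the minimizer $p^\infty$ with coordinates $B_l^\infty$, the drift is tangent to the group orbit and has components $\Omega_lW_l^\infty-W_l^\infty\Omega_{l-1}$.

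**Part 1.** For equal delays, (5) makes $b$ orthogonal to the orbits. Hence $b(p^\infty)=0$ and every $\Omega_l$ vanishes.

If $S$ commutes with $Y^\top Y$, orthogonal changes of basis make $X$ diagonal and $Y=[\mathrm{diag}(\lambda_i)\ \ 0]$. For a diagonal sign matrix $O$, consider the map
$$W_1\mapsto OW_1(O\oplus I),\qquad W_l\mapsto OW_lO\quad(l\ge2).$$
It acts isometrically on the modules and on $F-Y$, so it preserves $b$ and $\mathcal K$. Uniqueness of the equilibrium forces every $H_l^\gamma$ to be diagonal. The point $B_l=(H_l^\gamma)^{1/2}$ is then fixed by all these maps, so every $\Xi_l$ is diagonal. Equation (15) gives $\Xi_l=0$.

**Parts 2 and 3.** Fix $1\le l<L$ and a skew matrix $\Omega$. Let $\widehat\Omega$ be the linear map on weights that sends $W_l$ to $\Omega W_l$, sends $W_{l+1}$ to $-W_{l+1}\Omega$, and annihilates the other layers. It is skew and commutes with every $E_k$.

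For $a=\widehat\Omega p$, invariance of $F$ gives $\partial_aJ=-J\widehat\Omega$. Each $J\widehat\Omega E_kJ^\top$ is skew, so only the skew parts of the $D_j$ enter (3). By Lemma 2, uniformly on $\mathcal K$,
$$\langle b,\widehat\Omega p\rangle=\tfrac{\gamma^3}2\langle A,J\widehat\Omega J^\top\rangle+O(\gamma^4).$$
A direct computation gives
$$J\widehat\Omega J^\top u=B_l\Omega B_l^\top uG_{l-1}-H_{l+1}uZ_l^\top\Omega Z_l.$$

At $p^\infty$ we may evaluate the leading coefficient at a point over $H^*$ at distance $O(\gamma)$. Choose the output basis that diagonalizes $YY^\top$, and write $H_k^*=\mathrm{diag}(h_{ki})$, with $h_{Li}=1$. The kernels act separately on the transposed rows of $u$, and so does $A$. Call the resulting blocks $\Theta^{(i)}$ and $A_i$. Since $B_l\Omega B_l^\top$ has zero diagonal,
$$\langle b(p^\infty),\widehat\Omega p^\infty\rangle=\tfrac{\gamma^3}2\big\langle\Omega,\,Z_l\bar A_lZ_l^\top\big\rangle+O(\gamma^4),\qquad\bar A_l=\sum_ih_{l+1,i}A_i.\tag{16}$$

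By (14), the kernel of the first layer on row $i$ is $h_{1i}S$, and the kernels of all other layers are positive multiples of $|Y|$. Equation (6) becomes
$$\Theta^{(i)}A_i+A_i\Theta^{(i)}=\kappa_i\,[|Y|,S],\qquad\kappa_i=h_{1i}\sum_{k\ge2}(\tau_1-\tau_k)\frac{h_{ki}}{\alpha_{k-1}}>0.\tag{17}$$
If $[|Y|,S]\ne0$, then $A_i\neq0$, and pairing (17) with $A_i$ gives $\langle[|Y|,S],A_i\rangle>0$ for every $i$. The rows therefore cannot cancel:
$$\langle[|Y|,S],\bar A_l\rangle>0.\tag{18}$$

If $m=n$, then $Z_l$ is invertible and $Z_l\bar A_lZ_l^\top\ne0$.

If $m<n$, we need $Y\bar A_lY^\top\ne0$. This matrix is analytic in $S$ on the positive definite cone. Since $\lambda_1>\lambda_m$, there is an $S$ that preserves the row space of $Y$ and does not commute with $|Y|$. For this $S$ the commutator is supported on the row space, so (18) gives $Y\bar A_lY^\top\ne0$. The zero set is therefore null, and so is its preimage under the submersion $X\mapsto X^\top X$.

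In both cases, (16) shows that the components of $b(p^\infty)$ in layers $l$ and $l+1$ have combined norm at least a constant times $\gamma^3$. Since $b(p^\infty)$ is tangent to the orbit and the action is free, (16) also gives $\max_l\|\Omega_l\|\asymp\|b(p^\infty)\|=O(\gamma^3)$. This proves Theorem 3. ∎

**Proof of Corollary 1.** By Theorem 1, $\bar w$ converges in probability to $T^{-1}\int_0^T\varphi_s(w^0)\,ds$. By (7), this average converges as $T\to\infty$. In case 1 its limit is a minimizer.

Otherwise, take the first $l$ with $\Omega_l\ne0$. The limiting average of $W_l$ is $W_l^\infty$ multiplied on the left by the projection onto $\ker\Omega_l$. A nonzero skew matrix has rank at least two, so the averaged network has rank at most $m-2$. The Eckart–Young theorem gives the bound. ∎

**Derivation of (8).** Let $\Omega_*=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In the example, $H_1^*=G_1^*=Y$, $\kappa_i=\lambda_i$ and $\Theta^{(i)}=\lambda_iS+Y$. Equation (17) gives
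$$A_i=\frac{\lambda_i(\lambda_1-\lambda_2)\rho}{2\lambda_i+\lambda_1+\lambda_2}\,\Omega_*.$$
Also $Z_1\Omega_*Z_1^\top=\pm\sqrt{\lambda_1\lambda_2}\,\Omega_*$. The angular velocity is (16), with $\Omega=\Omega_*$, divided by
$$\|W_1\|_F^2+\|W_2\|_F^2=(\lambda_1+\lambda_2)\frac{2-\rho^2}{1-\rho^2}+O(\gamma).$$
This gives (8). ∎

## F Proof of Theorem 4

Choose noncommuting positive definite $2\times2$ matrices $\Theta_1,\Theta_2$ with $\gamma\|\Theta_1+\Theta_2\|_{\rm op}<1$. Fix $M>\sup\|V\|$, and let $\kappa\in\mathbb R$ be chosen below. For $\theta\in\mathbb R^q$, let $O(\theta)\in\mathbb R^{2\times4q}$ consist of the $2q$ blocks
$$\sqrt{\frac{1\pm V_j(\theta)/M}{2q}}\;e^{\pm\kappa\theta_j\Omega_*},\qquad j=1,\dots,q.$$
Summing over the blocks gives $OO^\top=I$ and, for $a_\theta\in\mathbb R^q$,
$$(\partial_{a_\theta}O)O^\top=\frac{\kappa}{qM}\langle V(\theta),a_\theta\rangle\,\Omega_*.$$

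Let module 1 hold $x_1\in\mathbb R^2$ and module 2 hold $(\theta,x_2)\in\mathbb R^q\times\mathbb R^{4q}$. Define
$$F(x_1,\theta,x_2)=\Theta_1^{1/2}x_1+\Theta_2^{1/2}O(\theta)x_2,\qquad y=0.$$
On the subspace $x_1=0$, $x_2=0$, the Jacobian is $J=[\Theta_1^{1/2},\,0,\,\Theta_2^{1/2}O]$. The module kernels there are $\Theta_1$ and $\Theta_2$, and Lemma 2 gives stability for both methods.

For every direction $a=(a_1,a_\theta,a_2)$, we have $(\partial_aJ)E_1J^\top=0$ and
$$(\partial_aJ)E_2J^\top=\frac{\kappa\sqrt{\det\Theta_2}}{qM}\langle V,a_\theta\rangle\,\Omega_*.$$
The vector $(0,V,0)$ is tangent to $\mathcal M$, so (3) yields
$$b=-\frac{\gamma^2\kappa\sqrt{\det\Theta_2}}{qM}\,\langle D_0,\Omega_*\rangle\,(0,V,0).$$
For backpropagation, $D_0$ is symmetric and $b=0$. For DDG, Lemma 1 shows that $\langle D_0,\Omega_*\rangle$ is nonzero. It depends only on $\gamma$, $\Theta_1$ and $\Theta_2$, so we can choose $\kappa$ to make $b=(0,V,0)$. ∎
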